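# The Regret–Violation Frontier of Contextual Combinatorial GP Bandits with Group Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

In contextual combinatorial Gaussian process (GP) bandits with group constraints, the learner incurs super arm regret for lost reward and group regret for missed thresholds. The known bounds on both are of square-root order and do not say whether one can be exchanged for the other. We determine this trade-off. For every two-output GP prior whose constraint output has a positive common factor, we find, up to logarithmic factors, the least expected group regret compatible with a given super arm regret. No Slater condition or convexity is needed. For the squared exponential kernel, with one of $M$ arms selected in each of $T$ rounds, an attainable regret budget $R$ allows group regret $\tilde\Theta(\min\{T/R,(MT)^{1/3}\})$. If the action sets are i.i.d., the same curve holds until $R\approx T^{2/3}$, where the optimal group regret drops from $T^{1/3}$ to polylogarithmic.

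## 1 Introduction

Combinatorial bandits model a learner that selects several base arms at once and sees the outcome of each (Chen et al., 2013). When the arms carry contexts, a GP prior lets it transfer information between them, even if the available arms keep changing (Krause & Ong, 2011; Srinivas et al., 2012; Nika et al., 2021).

Elahi et al. (2023) added group constraints to this model. In their main example, a federated learning server collects information from clients, and each client has a privacy threshold. They wanted an algorithm that can be tuned to favor either the reward or the thresholds. Their TCGP-UCB has a parameter $\zeta$ for this purpose, but for every fixed $\zeta\in(0,1)$ both regret bounds have the same order. This leaves open how much violation can be avoided by giving up reward.

For a worst-case constraint function, essentially none can. Even for one affine constraint, $O(\sqrt T)$ violation forces linear regret (Aggarwal, 2026). The hard instances place a valuable action almost exactly on its threshold. Under a GP prior, arrivals fixed in advance cannot do this reliably. We show that a nontrivial trade-off then appears, and we compute it.

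### 1.1 Our contributions

**(i)** We characterize the achievable pairs of expected super arm regret and group regret, up to logarithmic factors. The characterization covers the horizon, the super arm size, the number of constraints, the kernel and any correlation between the outputs. One algorithm with one parameter attains the whole frontier. **(ii)** For smooth kernels and boundedly many arms, we show that the optimal group regret at near-optimal super arm regret is of order $T^{1/3}$ rather than $\sqrt T$. **(iii)** We give explicit frontiers for the squared exponential and Matérn kernels. **(iv)** For the squared exponential kernel we also find the frontier under i.i.d. arrivals, and show that it jumps at super arm regret $T^{2/3}$.

### 1.2 Related Work

The closest work is Elahi et al. (2023), whose model we use. They bound both regrets by $\tilde O(\sqrt{\lambda^*(K)KT\gamma_{KT}})$ with high probability. Here $K$ is the super arm size, $\gamma_{KT}$ is the maximum information gain, and $\lambda^*(K)\le K$. Sandberg et al. (2025) prove Bayesian bounds of this order without constraints. Ma & Scarlett (2026) give a general lower bound for unconstrained bandits in a reproducing kernel Hilbert space (RKHS).

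Violation of order $\sqrt T$, with no cancellation between rounds, is known for kernel bandits (Guo et al., 2023; Xu et al., 2023), linear bandits (Gangrade et al., 2024) and contextual bandits with regression oracles (Pandit et al., 2026). Zero violation is possible when a strictly safe action is known and the learner can expand from it (Sui et al., 2015; Amani et al., 2019). Signed violation can be removed by tightening the constraint (Mahdavi et al., 2012), which Zhou & Ji (2022) do for kernel bandits under Slater's condition. We also tighten the constraint, but our feasible sets are discrete and the optimal value is discontinuous in the threshold.

**Table 1.** Violation bounds for smooth or finite-dimensional models, up to logarithms.

| Work | Model | Changing actions | Slater | Violation |
|---|---|---|---|---|
| Zhou & Ji (2022) | RKHS | No | Yes | $0$ (signed sum) |
| Guo et al. (2023); Xu et al. (2023) | RKHS | No | No | $O(\sqrt T)$ |
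| Pandit et al. (2026) | Regression oracle | Yes | Yes | $O(\sqrt T)$ |
| Elahi et al. (2023) | GP prior | Yes | No | $O(\sqrt T)$ |
| This work ($K=1$, regret $R$) | GP prior | Yes | No | $\Theta(\min\{T/R,(MT)^{1/3}\})$ |

Several of our tools have precedents. That a random constraint is rarely almost tight is a theme of smoothed analysis (Beier & Vöcking, 2006). Splitting rounds into those with a small margin and those with a wide confidence interval comes from selective sampling (Dekel et al., 2012). Our complexity measure is in the spirit of the eluder dimension (Russo & Van Roy, 2013). Lemma 3 combines the projection argument of Vakili et al. (2021) with a scale-dependent noise level, as in Iwazaki (2025); see Takemura et al. (2021) for linear semi-bandits. Our hard instances have the one-sided feedback of apple tasting (Helmbold et al., 2000). The i.i.d. analysis uses determinant doubling (Abbasi-Yadkori et al., 2011).

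## 2 Problem Formulation

### 2.1 Base Arms and Base Arm Outcomes

Round $t\in[T]$ offers at most $M$ base arms. Arm $m$ has a context $x_{t,m}\in\mathcal X$, and different arms may share a context. Selecting an arm with context $x$ reveals the outcome $\mathbf f(x)+\boldsymbol\eta$, where $\boldsymbol\eta\sim\mathcal N(0,\sigma^2I_2)$ is independent noise and $\sigma>0$. The function $\mathbf f=(f_1,f_2)$ is a centered two-output GP with a known matrix-valued kernel satisfying $k_{jj}(x,x)\le1$.

### 2.2 Super Arm and Group Rewards

The base arms are partitioned into groups $G$ with thresholds $c_{t,G}$. The learner picks a super arm $S_t$ from a family $\mathcal S_t$ of sets of at most $K$ base arms. It is given reward functions $u_t(S,\cdot):\mathbb R^S\to\mathbb R$ and group reward functions $v_{t,G}(A,\cdot):\mathbb R^A\to\mathbb R$ for $A\subseteq G$. We call all the data of round $t$ its *arrival* $\mathcal A_t$.

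**Assumption 1 (Monotonicity and Lipschitz continuity).** The functions $u_t(S,\cdot)$ and $v_{t,G}(A,\cdot)$ are coordinatewise nondecreasing and $1$-Lipschitz in the $\ell_1$ norm. Also, $|u_t(S,0)|\le K$.

For $g:\mathcal X\to\mathbb R$, we write $u_t(S,g)$ and $v_{t,G}(A,g)$ for the values at $(g(x_{t,m}))_m$. The *deficit* of a nonempty $A\subseteq G$ is
$$\Delta_t(A,g)=[c_{t,G}-v_{t,G}(A,g)]_+ .$$
An unselected group is not charged, so $\Delta_t(\emptyset,g)=0$. A super arm $S$ is *$g$-good* if $\Delta_t(S\cap G,g)=0$ for every $G$.

**Assumption 2 (A good super arm exists).** Almost surely, every round has an $f_2$-good super arm.

Let $\mathcal C_t$ be the family of nonempty sets $S\cap G$ with $S\in\mathcal S_t$. We measure the number of constraints by a bound $L\ge\sum_{A\in\mathcal C_t}|A|$ that holds in every round. If $K=1$, or if all groups are singletons, we may take $L=M$.

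### 2.3 Regret

Let $\mathrm{opt}_t(g_1,g_2)$ be the maximum of $u_t(S,g_1)$ over $g_2$-good super arms. The super arm regret and the group regret are
$$R_s=\sum_{t=1}^T\big(\mathrm{opt}_t(f_1,f_2)-u_t(S_t,f_1)\big),\qquad R_g=\sum_{t=1}^T\sum_G\Delta_t(S_t\cap G,f_2).$$
A violation can make a term of $R_s$ negative. Our lower bounds allow the learner to exploit this.

As in Elahi et al. (2023), an *instance* is a sequence of arrivals fixed before $\mathbf f$ is drawn. Given the prior and $T,K,M,L$, the *frontier* is
$$F(R)=\inf\Big\{\sup_{\text{instances}}\mathbb E R_g\ :\ \text{policies with }\sup_{\text{instances}}\mathbb E R_s\le R\Big\}.$$
Expectations include the prior. We define $F_{\rm iid}$ in the same way, except that an instance is a distribution from which arrivals are drawn independently of each other and of $\mathbf f$.

### 2.4 Structure of Base Arm Outcomes

Our upper bounds use one condition on the prior that Elahi et al. (2023) do not impose.

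**Assumption 3 (Positive common factor).** There are $\rho>0$ and a standard normal $Z$, jointly Gaussian with $\mathbf f$ and independent of the noise and arrivals, such that $\mathrm{Cov}(Z,f_2(x))\ge\rho$ for all $x$.

This holds if $f_2$ has an independent random intercept. It also holds if $k_{22}(x_0,\cdot)\ge\rho$ for some $x_0$, which covers the squared exponential and Matérn kernels on bounded sets.

### 2.5 The Exploration Number

Fix $j\in\{1,2\}$, $s\in(0,1]$ and an integer $n\ge0$. Call a sequence of contexts $x_1,x_2,\dots$ *$(j,s,n)$-admissible* if, for every $i$,
$$\mathrm{Var}\big(f_j(x_i)\ \big|\ \mathbf f(x_1),\dots,\mathbf f(x_{i-1}),\ n\text{ noisy outcomes at }x_i\big)\ge s^2 .$$
Let $\mathrm{len}_j(s,n)$ be the supremum of the lengths of such sequences. The *exploration number* is
$$N_j(s)=\sup_{n\ge0}\,(K+n)\,\mathrm{len}_j(s,n).$$
It is nonincreasing in $s$. It measures how many base arms can be selected while $f_j$ is still uncertain at scale $s$. Our bounds are stated through
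$$W=\sup_{0<s\le1}s\min\{N_1(s),KT\},\qquad V(\varepsilon)=\sup_{s\in(0,1],\ s\ge\varepsilon}s\min\{N_2(s),\,KT,\,LTs\}.$$

## 3 Algorithm

Set
$$\ell=\lceil2\log_2(2MKT(1+\sigma))\rceil,\qquad\beta=2\log(2MK^2T^3),\qquad b=2\sqrt\beta,\qquad\Lambda=4\ell b.$$
Let $\mu_{j,t}$ and $\sigma_{j,t}$ be the posterior mean and standard deviation of $f_j$ at the start of round $t$. Put $\bar f_{j,t}=\mu_{j,t}+\sqrt\beta\sigma_{j,t}$ and $\underline f_{j,t}=\mu_{j,t}-\sqrt\beta\sigma_{j,t}$.

The first algorithm keeps the two indices of TCGP-UCB and subtracts a constant from the second. It therefore tries arms that are very uncertain, but refuses arms that are known to be close to their thresholds.

**Algorithm 1** (input $\varepsilon\in[0,1]$). In each round:

1. Observe the arrival and compute $\bar f_{1,t}$ and $\bar f_{2,t}$.
2. Among the $(\bar f_{2,t}-\Lambda\varepsilon)$-good super arms, play one that maximizes $u_t(S,\bar f_{1,t})$.
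3. Observe the outcomes and update the posterior.

It uses the same two oracles as TCGP-UCB and does not need to know $\rho$, $L$ or $N_j$.

The second algorithm is for i.i.d. arrivals. Call a super arm *plausible* if it is $\bar f_{2,t}$-good and *certified* if it is $\underline f_{2,t}$-good. Its *width* $w_t(S)$ is the largest of $1/T$ and the numbers $\sigma_{j,t}(x_{t,m})$ for $m\in S$ and $j\in\{1,2\}$.

**Algorithm 2** (input $D\ge1$). Set $\kappa=\sqrt{20D\ell}$ and $T_0=\lceil T^{2/3}\rceil$.

1. In a round $t\le T_0$, let $w$ be the largest width of a plausible super arm. Play a certified super arm of width at least $w/\kappa$ if there is one. Otherwise play a plausible super arm of width $w$.
2. In a round $t>T_0$, play a certified super arm that maximizes $u_t(S,\bar f_{1,t})$.

By Lemma 2(a), both algorithms always have a super arm to play.

## 4 Theoretical Analysis

All proofs are in Appendix B. Instances always satisfy Assumptions 1 and 2.

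**Theorem 1.** Under Assumption 3, Algorithm 1 satisfies, on every instance,
$$\mathbb E R_s\le\frac{C\ell^5}{\rho}\,(1+W+KT\varepsilon),\qquad\mathbb E R_g\le\frac{C\ell^5}{\rho}\,(1+V(\varepsilon)),$$
where $C$ is an absolute constant. If step 2 uses an $\alpha$-approximation oracle, the same bounds hold with $\alpha\cdot\mathrm{opt}_t$ in the definition of $R_s$.

**Theorem 2.** Let $M\ge2K$ and $2K\le L\le K\binom MK$. For every prior, every policy has $\sup\mathbb E R_s\ge W/24$, and
$$F(KT\varepsilon/72)\ \ge\ V(\varepsilon)/57600\qquad\text{for all }\varepsilon\in[0,1].$$
If $L\le M$, singleton groups suffice.

Thus, up to a factor $O(\ell^5/\rho)$ and an additive constant in each coordinate, the frontier is the curve
$$\varepsilon\ \longmapsto\ \big(W+KT\varepsilon,\ V(\varepsilon)\big).$$

To compare with earlier bounds, let $\gamma=\max\{1,\gamma_{KT}\}$. Here $\gamma_{KT}$ is the largest mutual information between one output and $KT$ noisy observations of it. In the corollaries, $\sigma$ and $\rho$ are treated as constants.

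**Corollary 1.** Algorithm 1 has $\mathbb E R_s=\tilde O(K\gamma+\sqrt{KT\gamma}+KT\varepsilon)$ and
$$\mathbb E R_g=\tilde O\Big(K\gamma+\min\big\{\gamma/\varepsilon,\ \sqrt{KT\gamma},\ (LT\gamma^2)^{1/3}\big\}\Big).$$

**Corollary 2.** Let $\mathcal X=[0,1]^d$, $k_{11}=k_{22}=k_0$ and $k_{12}=k_{21}=c_0k_0$, where $|c_0|\le1$ and $k_0$ has unit variance. Put $p=0$ if $k_0$ is squared exponential, and $p=d/\nu$ if it is Matérn with smoothness $\nu$. Let $M,L$ be as in Theorem 2, and suppose $p\le1$ or $K=1$. Then $W=\tilde\Theta\big(K+(KT)^{\frac{1+p}{2+p}}\big)$. For $\ell^CW\le R\le KT/144$,
$$F(R)=\tilde\Theta\Big(K+\min\Big\{(KT/R)^{1+p},\ (LT)^{\frac{1+p}{3+p}}\Big\}\Big).$$
The constants depend on $k_0$, $d$ and $\sigma$.

**Remark 1.** For fixed $\zeta\in(0,1)$ and confidence parameter $(KT)^{-2}$, TCGP-UCB is Algorithm 1 with $\varepsilon=0$ and different confidence multipliers. The proof of Theorem 1 uses only that the multipliers are $O(\sqrt\ell)$ and that Lemma 1 holds. So TCGP-UCB itself has the cube-root bound, and it lies at the same end of the frontier for every fixed $\zeta$.

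**Remark 2.** Assumption 3 cannot simply be dropped. Let $\mathcal X=[0,1]$, $K=\sigma=1$, $f_1=0$ and $f_2(x)=x\theta$ with $\theta\sim\mathcal N(0,1)$. Then $W=0$ and $V(\varepsilon)=O(1/\varepsilon)$. In each round, offer the empty super arm with reward $0$, and one arm with context $T^{-1/2}$, threshold $0$ and reward $1$. Given all $T$ potential outcomes, $\theta\sim\mathcal N(\mu,1/2)$, where $\mu\sim\mathcal N(0,1/2)$. Hence
$$\tfrac1T\,\mathbb E[R_s+\lambda\sqrt TR_g]\ge\mathbb E\min\big\{\mathbb P(\theta\ge0\mid\mu),\ \lambda\mathbb E([-\theta]_+\mid\mu)-1\big\}.$$
The right side does not depend on $T$ and tends to $1/2$ as $\lambda\to\infty$. So $\mathbb ER_s\le T/8$ already forces $\mathbb ER_g=\Omega(\sqrt T)$.

The instances in Theorem 2 use drifting thresholds. The next two theorems show what changes when arrivals are i.i.d.

**Theorem 3.** Let the arrivals be i.i.d. from an unknown distribution, and let Assumption 3 hold. Suppose all the variables $f_j(x)$ lie within $L^2$-distance $1/T$ of one $D$-dimensional subspace of their closed span. Then Algorithm 2 has
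$$\mathbb ER_s\le P\,T^{2/3},\qquad\mathbb ER_g\le P,$$
where $P$ is a fixed polynomial in $K,D,\ell,\sigma$ and $1/\rho$.

**Theorem 4.** Take the squared exponential prior of Corollary 2, with $K=1$ and $L=M\ge2$. There are $c,C>0$, depending on $k_0,d,\sigma$, such that for $T\ge C$,
$$F_{\rm iid}(R)=\tilde\Theta\big(\min\{T/R,(MT)^{1/3}\}\big)\quad\text{if }\ \ell^C\sqrt T\le R\le c\,T^{2/3},$$
$$F_{\rm iid}(R)\le\ell^C\quad\text{if }\ R\ge\ell^C\,T^{2/3}.$$

Independence of the arrivals therefore does not improve the rate below $T^{2/3}$. At that point, a polylogarithmic increase in the regret budget reduces the optimal group regret from $T^{1/3}$ to polylogarithmic.

## 5 Conclusion

We determined how much group regret can be avoided by giving up super arm reward, for every two-output GP prior with a positive common factor. A constant margin on the constraint index attains the whole frontier, while i.i.d. arrivals produce a jump at $T^{2/3}$. Our guarantees are in expectation, and we have not optimized the logarithmic factors. The i.i.d. frontier for Matérn priors remains open, as does the frontier for priors without a common factor.

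## A Table of Notation

| Symbol | Explanation |
|---|---|
| $K,M,L$ | Bounds on super arm size, arms per round and total constraint size |
| $\Delta_t(A,g)$ | Deficit of subgroup $A$ under $g$ |
| $Z,\rho$ | Common factor and its least covariance with $f_2$ |
| $N_j(s)$ | Exploration number of output $j$ at scale $s$ |
| $W,V(\varepsilon)$ | Quantities that describe the frontier |
| $\ell,\beta,b,\Lambda$ | Logarithmic parameters of Section 3 |
| $w_t(S)$ | Width of a super arm |
| $\lVert\cdot\rVert$ | $L^2$ norm of a random variable |

## B Proofs

### B.1 Auxiliary Proofs

A policy depends on $\mathbf f$ only through its observations. The posterior is therefore Gaussian, with the covariance obtained by treating the selected contexts as a fixed design. The posterior standard deviation is a seminorm that is at most $\|\cdot\|$ and does not increase with time.

Put $h_j(x)=\mathrm{Cov}(Z,f_j(x))$. Then $\mathbf f=Z\mathbf h+\mathbf f^\perp$, where $\mathbf f^\perp$ is independent of $Z$, $|h_j|\le1$ and $h_2\ge\rho$.

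Let $U_t=K(1+\max_m|f_1(x_{t,m})|)$. Then $|u_t(S,f_1)|\le U_t$ for all $S$, and $\|U_t\|\le CK\sqrt\ell$.

**Lemma 1.** Let $\mathcal E$ be the event that $\underline f_{j,t}\le f_j\le\bar f_{j,t}$ at every context of round $t$, for all $t$ and $j$. Then $\mathbb P(\mathcal E^c)\le(KT)^{-2}$. If a policy plays only plausible super arms, an event of probability at most $2(KT)^{-2}$ contributes at most $C\sqrt\ell$ to each expected regret.

*Proof.* A union bound gives $\mathbb P(\mathcal E^c)\le2MTe^{-\beta/2}=(KT)^{-2}$. In round $t$, the super arm regret is at most $2U_t$ and the group regret is at most $K\max_m|\bar f_{2,t}-f_2|(x_{t,m})$. Both bounds have norm at most $CK\sqrt\ell$. Apply Cauchy–Schwarz. ∎

The next lemma takes the place of Slater's condition.

**Lemma 2.** Under Assumption 3:

(a) Every round has a super arm that is $g$-good for all $g$.

(b) If $\delta\ge0$ is a function of $\mathbf f^\perp$ and $\mathcal A_t$, then
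$$\mathbb E\big[\mathrm{opt}_t(f_1,f_2)-\mathrm{opt}_t(f_1,f_2-\delta)\big]\le CK\sqrt\ell\,\|\delta\|/\rho .$$

(c) For a constant $\delta\ge0$ and $A\in\mathcal C_t$, there is a random variable $\Xi_{t,A}\ge0$ with
$$\Delta_t(A,f_2)\le2\Delta_t(A,f_2+\delta)+\Xi_{t,A},\qquad\mathbb E\,\Xi_{t,A}\le2|A|\delta^2/\rho .$$

*Proof.* (a) Otherwise, by monotonicity, no super arm is good once $f_2$ is small enough at the contexts of the round. This has positive probability because $h_2\ge\rho$, which contradicts Assumption 2.

For the other parts, put $a=\delta/\rho$. If $a\le1$, the $\chi^2$-divergence of $\mathcal N(\pm a,1)$ from $\mathcal N(0,1)$ is $e^{a^2}-1\le4a^2$. So
$$|\mathbb E\Phi(Z\pm a)-\mathbb E\Phi(Z)|\le2a\|\Phi(Z)\|\tag{1}$$
whenever $\Phi(Z)$ is square integrable.

(b) Let $\mathbb E'$ denote expectation given $\mathbf f^\perp$ and $\mathcal A_t$. Since $ah_2\ge\delta$,
$$\mathrm{opt}_t(f_1,f_2-\delta)\ge\mathrm{opt}_t(f_1-ah_1,f_2-ah_2)-Ka .$$
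The optimum on the right is $\mathrm{opt}_t(f_1,f_2)$ with $Z$ replaced by $Z-a$. If $a\le1$, then (1) bounds the conditional expected difference by $Ka+2a(\mathbb E'U_t^2)^{1/2}$. If $a>1$, the same bound holds because the difference is at most $2U_t$. Take expectations and apply Cauchy–Schwarz.

(c) Let $\Phi(g)=\min\{\Delta_t(A,g),|A|\delta\}$ and $\Xi_{t,A}=\Phi(f_2)-\Phi(f_2+\delta)\ge0$. By Lipschitz continuity,
$$\Delta_t(A,f_2)=\Phi(f_2)+[\Delta_t(A,f_2)-|A|\delta]_+\le\Phi(f_2)+\Delta_t(A,f_2+\delta)\le\Xi_{t,A}+2\Delta_t(A,f_2+\delta).$$
Also $\Xi_{t,A}\le\Phi(f_2)-\Phi(f_2+ah_2)$. This has mean at most $2a|A|\delta$, by (1) if $a\le1$ and trivially otherwise. ∎

**Lemma 3.** Let $H$ be a subspace of dimension at most $D$, let $r>0$, and let $\lambda\ge4Kr^2$. In any run, suppose $n$ of the selected base arms are each assigned a variable $Y=a^\top\mathbf f(x)$, where $x$ is the context of the arm, $|a|\le2$ and $\sigma^2|a|^2\le\lambda$. Suppose each $Y$ is within distance $r$ of $H$ and has posterior standard deviation at least $2r$ at the start of its round. Then
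$$n\le(D\lambda/r^2)\log(1+2T/r^2).$$

*Proof.* Treat the contexts and the vectors $a$ as fixed. Consider observing only these $n$ variables, each with noise variance $\lambda$. This can only increase posterior variances.

Let $\Sigma$ be their prior covariance. Let $\Sigma_t$ be the posterior covariance, in this experiment, of the $n_t\le K$ variables of round $t$. By Schur complements, and since $4r^2n_t/\lambda\le1$,
$$\log\det(I+\Sigma/\lambda)=\sum_t\log\det(I+\Sigma_t/\lambda)\ge\sum_t\log(1+4r^2n_t/\lambda)\ge(4\log2)\,nr^2/\lambda .$$
Projection on $H$ gives $\Sigma=\Sigma'+\Sigma''$, both positive semidefinite, with $\mathrm{rank}\,\Sigma'\le D$, $\mathrm{tr}\,\Sigma'\le8KT$ and $\mathrm{tr}\,\Sigma''\le nr^2$. So the left side is at most $D\log(1+2T/r^2)+nr^2/\lambda$. Finally, $4\log2\ge2$. ∎

Next we show that the exploration number limits how often uncertain arms can be selected, whatever the correlation between the outputs.

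**Lemma 4.** Let $1/(KT)\le s\le1$. In any run, at most $C\ell^2N_j(s)$ selected base arms have $\sigma_{j,t}(x_{t,m})>4\ell s$.

*Proof.* Assume $N=N_j(s)<\infty$. Put $n_i=K(2^i-1)$, and let $i^*$ be the least $i$ with $n_i\ge\sigma^2/s^2$. Then $1\le i^*\le\ell$.

For $i<i^*$, take a longest $(j,s,n_i)$-admissible sequence, and let $H_i$ be the span of both outputs along it. Then $\dim H_i\le2N/(K2^i)$.

No context $x$ extends this sequence. So the best linear predictor of $f_j(x)$ from $H_i$ and the average of $n_i$ outcomes at $x$ has error less than $s$. Let $a_i=a_i(x)\in\mathbb R^2$ be its coefficient on that average, with $a_0=0$. Writing $e_j$ for the $j$th unit vector, we get
$$\mathrm{dist}\big((e_j-a_i)^\top\mathbf f(x),H_i\big)\le s,\qquad\sigma|a_i|\le s\sqrt{n_i},\qquad|a_i|\le1 .$$
The same three bounds hold for $i=i^*$ with $a_{i^*}=e_j$ and $H_{i^*}=\{0\}$.

Now $f_j(x)=\sum_{i=1}^{i^*}Y_i$, where $Y_i=(a_i-a_{i-1})^\top\mathbf f(x)$. If $\sigma_{j,t}(x)>4\ell s$, then some $Y_i$ has posterior standard deviation greater than $4s$.

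The variable $Y_i$ is within $2s$ of $H_{i-1}+H_i$, which has dimension at most $6N/(K2^i)$. Also $\sigma^2|a_i-a_{i-1}|^2\le4s^2n_i$. Apply Lemma 3 with $r=2s$ and $\lambda=8s^2K2^i$. Each $i$ accounts for at most $12N\log(1+T/s^2)\le C\ell N$ arms. ∎

Both trade-off lower bounds rest on the following inequality.

**Lemma 5.** Let $y$ be normal with variance at least $1$. Let $J\ge1$ and $0\le k\le J$ be integers, and let $0<\eta\le1$. Then
$$\mathbb P(0\le y<J)\le\mathbb P(k\le y<J)+\eta\,\mathbb P(1\le y<J+2)+\frac{15}\eta\,\mathbf 1\{k\ge1\}\,\mathbb P(-3\le y<k-2).$$

*Proof.* The case $k=0$ is trivial, so let $k\ge1$. The density $\varphi$ of $y$ satisfies $\varphi(z+2)\varphi(z-2)\ge e^{-4}\varphi(z)^2$. By the AM–GM inequality,
$$\varphi(z)\le\eta\varphi(z+2)+\frac{e^4}{4\eta}\varphi(z-2).$$
Integrate this over $[k-2,k)$, and add the probabilities of $[0,k-2)$ and $[k,J)$. The claim follows since $1+e^4/4<15$. ∎

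### B.2 Proof of Theorem 1

Let $s_0=1/(KT)$ and
$$X_j(s)=\sum_t\sum_{m\in S_t}[b\,\sigma_{j,t}(x_{t,m})-\Lambda s]_+ .$$
For $s_0\le s\le1$, Lemma 4 gives
$$X_j(s)=\Lambda\int_s^1\#\{\text{selected arms with }\sigma_{j,t}>4\ell z\}\,dz\le C\ell^5\sup_{s<z\le1}z\min\{N_j(z),KT\}.\tag{2}$$

*Super arm regret.* On $\mathcal E$, every $(f_2-\Lambda\varepsilon)$-good super arm is a candidate in step 2. Hence
$$u_t(S_t,f_1)\ge\alpha\,\mathrm{opt}_t(f_1,f_2-\Lambda\varepsilon)-\sum_{m\in S_t}b\,\sigma_{1,t}(x_{t,m}),$$
with $\alpha=1$ for an exact oracle. Over all rounds, the last term sums to at most $\Lambda+X_1(s_0)$. Lemmas 1 and 2(b), together with (2), give the first bound.

*Group regret.* On $\mathcal E$, the super arm $S_t$ is $(f_2+b\sigma_{2,t}-\Lambda\varepsilon)$-good. Let $s\ge\varepsilon$. By Assumption 1 and the disjointness of groups,
$$R_g\le X_2(\varepsilon)\le X_2(s)+\Lambda KT(s-\varepsilon).\tag{3}$$
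In the same way, $\sum_{t,G}\Delta_t(S_t\cap G,f_2+\Lambda s)\le X_2(s)$. Lemma 2(c) with $\delta=\Lambda s$, summed over all $A\in\mathcal C_t$, then gives
$$\mathbb E[R_g\mathbf 1_{\mathcal E}]\le2\,\mathbb EX_2(s)+2\Lambda^2LTs^2/\rho.\tag{4}$$

It remains to choose $s$. Put $\varepsilon'=\max\{\varepsilon,s_0\}$ and $g(z)=\min\{KT,LTz\}$, and let
$$s=\sup\big(\{\varepsilon'\}\cup\{z\in[\varepsilon',1]:N_2(z)\ge g(z)\}\big).$$
For $z>s$ we have $N_2(z)<g(z)$, so $zN_2(z)\le V(\varepsilon)$. By (2), $X_2(s)\le C\ell^5V(\varepsilon)$.

If $s=\varepsilon'$, the last term of (3) is at most $\Lambda$. If $s>\varepsilon'$, continuity of $g$ gives $\min\{KTs,LTs^2\}=s\,g(s)\le V(\varepsilon)$. We then use (3) or (4), according to which term attains this minimum. Lemma 1 accounts for $\mathcal E^c$. ∎

### B.3 Proof of Theorem 2

Fix $s\in(0,1]$ with $Q=\min\{N_2(s),KT,LTs\}>0$. We construct a random instance, independent of $\mathbf f$, on which every policy has
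$$\mathbb ER_s+800\,\frac{KT}Q\,\mathbb ER_g\ge\frac{KTs}{36}.\tag{5}$$
If $\sup\mathbb ER_s\le KT\varepsilon/72$ and $s\ge\varepsilon$, then (5) gives $\sup\mathbb ER_g\ge sQ/57600$, as required.

**The instance.** Choose $n$ and a $(2,s,n)$-admissible sequence of length $m_0$ with $(K+n)m_0\ge Q$. Put
$$m_1=\min\{m_0,T\},\qquad\tau=\lfloor T/m_1\rfloor,\qquad q=\lfloor n/K\rfloor+1,\qquad\omega=\tau s/3,$$
$$J=\min\big\{\lfloor L/K\rfloor,\ \lfloor1/s\rfloor,\ 1+\lfloor q/(2\omega)\rfloor\big\}.$$
Since $q\ge(K+n)/(2K)$ and $Q\le KT$, we have $\tau/q\le2KT/Q$. It follows that
$$\frac\omega{qs}\le\frac{2KT}{3Q},\qquad\frac1{Js}\le\max\Big\{\frac{2K}{Ls},\,2,\,\frac{2\omega}{qs}\Big\}\le\frac{2KT}Q.\tag{6}$$

Use $m_1$ blocks of $\tau$ rounds, one for each of the first $m_1$ contexts of the sequence, in order. Any remaining round offers only the empty super arm.

In the block of context $x$, all base arms have context $x$. Draw $\xi$ uniformly from $[0,1]$. In round $i$ of the block, put $c_i=1-3(i-\xi)/\tau$ and offer super arms $0,1,\dots,J$. Super arm $0$ is empty, the others have $K$ base arms, and super arm $k$ has constant reward $Kk/J$. The constraints are as follows.

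- If $L\le M$, the super arms are disjoint. Each base arm of super arm $k$ is a singleton group, with $v$ the identity and threshold $c_i+(k-1)s$.
- If $L>M$, they are distinct $K$-subsets of one group with threshold $Kc_i$. The group reward of subset $k$ is the sum of its coordinates minus $K(k-1)s$.

Put $\theta=f_2(x)$ and $y_i=(\theta-c_i)/s$. In both cases, super arm $k\ge1$ has total deficit $Ks[k-1-y_i]_+$.

The sequence $y_i$ increases in steps of $1/\omega$, and the ranges of the $c_i$ tile $[-2,1]$. So, given $\theta$, the expected number of $i$ with $y_i$ in an interval $I$ is at most $\omega|I|$. Since $Js\le1$, equality holds for $I=[0,J)$ when $|\theta|\le1$. This event has probability at least $2/3$.

Let $k_i$ be the super arm played and $k_i^*$ the best good one. The block has super arm regret $(K/J)\sum_i(k_i^*-k_i)$ and group regret $Ks\Gamma$, where
$$\Gamma=\sum_{i:\,k_i\ge1}[k_i-1-y_i]_+ .$$

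**Reward lost.** Call a round *early* if fewer than $q$ nonempty super arms were played before it in the block, and *late* otherwise. Put $\tilde k_i=k_i$ in early rounds and $\tilde k_i=J$ in late rounds.

Generate the outcomes at $x$ in advance. Condition on the first $n$ of them, on $\xi$, on the policy's randomness, and on $\mathbf f$ and the noise at earlier contexts. Since $K(q-1)\le n$, this determines every $\tilde k_i$. By admissibility, each $y_i$ is conditionally normal with variance at least $1$.

Apply Lemma 5 with $\eta=1/6$, sum over $i$, and take expectations. The event $\tilde k_i\le y_i<J$ implies that the round is early and $k_i<k_i^*$. Therefore
$$\tfrac23J\omega\le\mathbb E\sum_i[k_i^*-k_i]_++\tfrac13J\omega+90\,\mathbb E\tilde\Gamma,\tag{7}$$
where $\tilde\Gamma$ counts the rounds with $\tilde k_i\ge1$ and $-3\le y_i<\tilde k_i-2$.

Early rounds contribute at most $\Gamma$ to $\tilde\Gamma$. Late rounds contribute at most $2J\omega+1$.

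Suppose some late round $i$ contributes. Then $y_i<J-2$, so at most $(J-1)\omega\le q/2$ earlier rounds $i'$ have $y_{i'}\ge-1$. At least $q/2$ nonempty super arms were thus played with $y_{i'}<-1$, and so $\Gamma\ge q/2$. In all cases,
$$\tilde\Gamma\le\Gamma+(2J\omega+1)\,\frac{2\Gamma}q\le(3+4J\omega/q)\,\Gamma.\tag{8}$$

**Reward gained by violating.** The sum $\sum_i[k_i-k_i^*]_+$ counts the pairs $(i,k)$ with $1\le k\le k_i$ and $k-1-y_i>0$. The expected number of such pairs with $k-1-y_i\le1/6$ is at most $J\omega/6$. Any other pair lies in a round with $z=k_i-1-y_i>1/6$, and that round has at most $\lceil z\rceil\le6z$ pairs. Hence
$$\mathbb E\sum_i[k_i-k_i^*]_+\le J\omega/6+6\,\mathbb E\Gamma.\tag{9}$$

Combining (7)–(9),
$$\mathbb E\sum_i(k_i^*-k_i)\ge J\omega/6-(276+360J\omega/q)\,\mathbb E\Gamma .$$
Multiply by $K/J$ and sum over the blocks. Using $m_1\tau\ge T/2$ and (6), we obtain (5).

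**The bound $W/24$.** Take any $(1,s,n)$-admissible sequence, of length $m_0$. Give each of its contexts $q=\lfloor n/K\rfloor+1$ consecutive rounds, stopping at $T$ if necessary. Offer two disjoint super arms $S_\pm$ of $K$ base arms each, with trivial constraints. With $a=s/2$, set
$$u_t(S_\pm,y)=\tfrac12\sum_m\big(y_m\pm a\sin(y_m/a)\big).$$
These rewards satisfy Assumption 1.

In each of these rounds, $\theta=f_1(x)$ has posterior variance at least $s^2$. So, under the posterior,
$$\mathbb E|\sin(\theta/a)|\ge\mathbb E\sin^2(\theta/a)\ge(1-e^{-8})/2,\qquad|\mathbb E\sin(\theta/a)|\le e^{-2}.$$
The two bounds differ by more than $1/3$, so either choice has expected regret at least $Ks/12$. There are at least $\min\{KT,(K+n)m_0\}/(2K)$ such rounds. Take the supremum over $s$, $n$ and the sequence. ∎

### B.4 Proof of Corollary 1

Let $\mathrm{len}^0_j(s)$ be the supremum of the lengths of sequences with $\mathrm{Var}(f_j(x_i)\mid f_j(x_1),\dots,f_j(x_{i-1}))\ge s^2$ for all $i$. Then $\mathrm{len}_j(s,n)\le\mathrm{len}^0_j(s)$. Also $\mathrm{len}_j(s,n)=0$ for $n>\sigma^2/s^2$, since the sample mean then has error below $s$. So
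$$N_j(s)\le(K+\sigma^2/s^2)\,\mathrm{len}^0_j(s).\tag{10}$$

Observe each context of such a sequence $n=\lceil\sigma^2/s^2\rceil$ times. Each context adds at least $\frac12\log2$ to the mutual information. Hence $\min\{\mathrm{len}^0_j(s),\lfloor KT/n\rfloor\}\le3\gamma$, and
$$\min\{N_j(s),KT\}\le4\gamma(K+\sigma^2/s^2).$$
Substitute this in $W$ and $V(\varepsilon)$, and apply Theorem 1. ∎

### B.5 Proof of Corollary 2

We show that $N_j(s)=\tilde\Theta((K+s^{-2})s^{-p})$ for $s\le1/2$, where the hidden logarithms are in $1/s$.

*Upper bound.* Suppose all $f_j(x)$ are within $s/2$ of a subspace of dimension $D\ge1$. For a sequence of length $n$ as in the definition of $\mathrm{len}^0_j(s)$, the determinant argument of Lemma 3 with $\lambda=s^2$ gives
$$n\log2\le D\log\big(1+n/(Ds^2)\big)+n/4.$$
Hence $n\le CD\log(2/s)$.

For the squared exponential kernel, truncating the power series of its factor $\exp(\langle x,x'\rangle/l^2)$, where $l$ is the lengthscale, gives $D=O(\log^d(2/s))$. For the Matérn kernel, the conditional standard deviation given a grid of small spacing $\delta$ is $O(\delta^\nu)$ (Wu & Schaback, 1993). This gives $D=O(s^{-d/\nu})$. Now apply (10).

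*Lower bound.* Write $f_{3-j}=c_0f_j+\sqrt{1-c_0^2}\,f'$, with $f'$ an independent copy of $f_j$. Even when $f'$ is known, $n$ outcomes at $x$ add at most $2n/\sigma^2$ to the precision of $f_j(x)$. So
$$\mathrm{len}_j\big(s,\lfloor\sigma^2/(4s^2)\rfloor\big)\ge\mathrm{len}^0_j(\sqrt2s)\ge1.\tag{11}$$
This settles the case $p=0$.

The Matérn RKHS is the Sobolev space of order $\nu+d/2$, with an equivalent norm. In it, a smooth bump of height $1$ and radius $\delta\le1$ has norm $O(\delta^{-\nu})$. So on a grid of spacing $\delta$, each value has conditional standard deviation $\Omega(\delta^\nu)$ given all the others. Hence $\mathrm{len}^0_j(\sqrt2s)=\Omega(s^{-d/\nu})$.

*The frontier.* If $p\le1$ or $K=1$, then $sN_j(s)=\tilde O(K+s^{-1-p})$, and order $K$ is attained at $s=1/2$. The decreasing function $s^{-1-p}$ meets $\min\{KTs,LTs^2\}$ at
$$s^*=\max\big\{(KT)^{-1/(2+p)},\ (LT)^{-1/(3+p)}\big\}.$$
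So $V(\varepsilon)=\tilde\Theta(K+\max\{\varepsilon,s^*\}^{-1-p})$ for $\varepsilon\le1/2$. The formula for $W$ follows in the same way. Apply Theorem 2 with $\varepsilon=72R/(KT)$, and Theorem 1 with $\varepsilon$ smaller by a factor $O(\ell^5)$. In the stated range of $R$, the first term of $s^*$ is redundant. ∎

### B.6 Proof of Theorem 3

Here $P$ denotes polynomials in $K,D,\ell,\sigma,1/\rho$ that may change from line to line. The posterior widths depend on $Z$, so Lemma 2(b) cannot be applied to them directly. We will bound them by a quantity that is independent of $Z$.

Fix $\mathbf f^\perp$. For each super arm $S$ of an arrival $\mathcal A$, there is $z_S\in[-\infty,\infty]$ such that $S$ is $(f_2^\perp+zh_2)$-good exactly when $z\ge z_S$. By Lemma 2(a), some $z_S$ equals $-\infty$. Define
$$w_t(\mathcal A,z)=\max\{w_t(S):z_S\le z\}.$$
We write $\mathbb E_{\mathcal A}$ for expectation over a fresh arrival, with everything else fixed.

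**Step 1: a matrix that tracks the width.** Let $\phi_j(x)\in\mathbb R^D$ be the coordinates of the projection of $f_j(x)$ in an orthonormal basis of the subspace. Let $\Sigma_t\preceq I$ be the posterior covariance of this basis. Then $\sigma_{j,t}(x)$ and $(\phi_j(x)^\top\Sigma_t\phi_j(x))^{1/2}$ differ by at most $1/T$.

Start from $B=T^{-2}I$. Scan the super arms of $\mathcal A$ in increasing order of $z_S$, and scan the vectors $\phi=\phi_j(x_m)$ of each. Add $\phi\phi^\top$ to $B$ whenever $\phi^\top B^{-1}\phi>1$. Let $B(\mathcal A,z)$ be the matrix once all $S$ with $z_S\le z$ have been scanned.

Each addition at least doubles the determinant and adds at most $1$ to the trace. So the number $n$ of additions satisfies $2^n\le(1+nT^2/D)^D$, which gives $n\le2D\ell$. Thus $B(\mathcal A,\cdot)$ is nondecreasing and has at most $2D\ell$ jumps.

Every scanned vector satisfies $\phi\phi^\top\preceq B(\mathcal A,z)$ and $\phi^\top\Sigma_t\phi\le4w_t(\mathcal A,z)^2$. Therefore
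$$\tfrac12w_t(\mathcal A,z)^2\le T^{-2}+\mathrm{tr}\big(\Sigma_tB(\mathcal A,z)\big)\le\tfrac12\kappa^2w_t(\mathcal A,z)^2.\tag{12}$$

**Step 2: comparison with the average arrival.** Let $\bar B(z)=\mathbb E_{\mathcal A}B(\mathcal A,z)$. It lies between $T^{-2}I$ and $(1+2D\ell)I$. The level sets of $\lfloor\log_2\det\bar B(z)\rfloor$ partition $\mathbb R$ into at most $P$ intervals, which we call *cells*. For $z\le z'$ in one cell, $\bar B(z)\preceq\bar B(z')\preceq2\bar B(z)$.

For a cell $I$, let $B_I(\mathcal A)$ be the largest value of $B(\mathcal A,\cdot)$ on $I$, and let $\bar B_I=\mathbb E_{\mathcal A}B_I(\mathcal A)$. By monotone convergence, $\bar B_I\preceq2\bar B(z)$ for all $z\in I$. Put
$$e(\mathcal A)=1+\sum_I\mathrm{tr}\big(\bar B_I^{-1}B_I(\mathcal A)\big).$$
Then $\mathbb E_{\mathcal A}e(\mathcal A)\le P$ and $B_I(\mathcal A)\preceq e(\mathcal A)\bar B_I$. With (12), for all $z,z'$ in one cell and all $t$,
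$$w_t(\mathcal A,z')^2\le2\kappa^2e(\mathcal A)\,\mathbb E_{\mathcal A'}w_t(\mathcal A',z)^2.\tag{13}$$

**Step 3: the average width shrinks.** Let $2/T\le z\le1$. Apply Lemma 3 with $a\in\{e_1,e_2\}$, $r=z/2$ and $\lambda=\sigma^2+K$. It shows that at most $P/z^2$ rounds have $w_t(S_t)\ge z$. Integrating over $z$,
$$\sum_tw_t(S_t)^2\le P.\tag{14}$$

Let $Y_t=w_t(\mathcal A_t,Z)^2\in[0,1]$. On $\mathcal E$, good super arms are plausible, so $Y_t\le\kappa^2w_t(S_t)^2$ for $t\le T_0$.

Given $\mathbf f$, $Z$ and the past, $Y_t$ has mean $\bar Y_t=\mathbb E_{\mathcal A}w_t(\mathcal A,Z)^2$. Since $e^{-y}\le1-y/2$ on $[0,1]$, the process $\exp\sum_t(\bar Y_t/2-Y_t)$ is a supermartingale. By Markov's inequality and (14), $\sum_{t\le T_0}\bar Y_t\le P$ on an event $\mathcal E'\subseteq\mathcal E$ of probability at least $1-2(KT)^{-2}$.

The sequence $\bar Y_t$ is nonincreasing, so $\bar Y_t\le P/\min\{t,T_0\}$ on $\mathcal E'$. By (13), on $\mathcal E'$,
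$$w_t(\mathcal A_t,z)\le\bar w_t:=\sqrt{P\,e(\mathcal A_t)/\min\{t,T_0\}}\quad\text{for all }z\text{ in the cell of }Z.\tag{15}$$
The variable $\bar w_t$ depends only on $\mathbf f^\perp$ and $\mathcal A_t$, and $\mathbb E\bar w_t^2\le P/\min\{t,T_0\}$. By Lemma 1, it suffices to bound the regrets on $\mathcal E'$.

**Step 4: super arm regret.** The first $T_0$ rounds cost at most $PT_0$ in expectation. Let $t>T_0$. By (15), all $f_2$-good super arms have width at most $\bar w_t$, and $S_t$ is one of them. It follows that every $(f_2-b\bar w_t)$-good super arm is certified. So the regret of the round is at most
$$\mathrm{opt}_t(f_1,f_2)-\mathrm{opt}_t(f_1,f_2-b\bar w_t)+Kb\bar w_t .$$
By Lemma 2(b), this has mean at most $P/\sqrt{T_0}$. The total is at most $PT^{2/3}$.

**Step 5: group regret.** Certified super arms have no deficit. So consider a round $t\le T_0$ in which no certified super arm was wide enough. Put $w=w_t(S_t)$ and $a=bw/\rho$. The group regret of the round is at most $Kbw$.

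Since $S_t$ is plausible, $z_{S_t}\le Z+a$. Now take any $S$ with $z_S\le Z-a$. It is plausible, so its width is at most $w$. It is therefore certified, so its width is less than $w/\kappa$. Thus
$$w_t(\mathcal A_t,Z+a)\ge w>\kappa\,w_t(\mathcal A_t,Z-a).$$
By (12), $B(\mathcal A_t,\cdot)$ has a jump within distance $a$ of $Z$. There are two cases.

*Case 1: $Z+a$ is in the cell of $Z$.* Then $w\le\bar w_t$ by (15). The round costs at most $Kb\bar w_t$, and $Z$ is within $b\bar w_t/\rho$ of one of at most $2D\ell$ jump points. These points and $\bar w_t$ are independent of $Z$, which has a bounded density. So the expected cost is at most $P\,\mathbb E\bar w_t^2\le P/t$. The sum over $t$ is at most $P$.

*Case 2: $Z+a$ is in another cell.* Let $\delta_Z$ be the distance from $Z$ to the nearest endpoint of a cell. Then $w\ge w_*:=\max\{1/T,\rho\delta_Z/b\}$. By (14), all such rounds together cost at most $P/w_*$. There are at most $P$ endpoints $z_0$, and they depend only on $\mathbf f^\perp$. Each satisfies $\mathbb E\min\{T,b/(\rho|Z-z_0|)\}\le P$. Hence $\mathbb E[1/w_*]\le P$. ∎

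### B.7 Proof of Theorem 4

The upper bound in the first range follows from Corollary 2 by conditioning on the arrivals. The second bound is Theorem 3 with $D=O(\log^dT)$. We now prove the lower bound.

**The instance.** Put $\eta=1/504$ and $c_1=\eta\sigma^2$. Let $s$ be small, and let $J\ge1$ be an integer with
$$2J\le M,\qquad Js\le1,\qquad JTs^3\le c_1.\tag{16}$$
Choose contexts $x,x'$ with $1-k_0(x,x')^2=2s^2$.

In each round, draw $c_t$ uniformly from $[-3,2]$. Offer the empty super arm, with reward $0$, and arms $k=1,\dots,2J$. Arm $k$ has constant reward $k/(2J)$ and the constraint $f_2\ge c_t+(k-1)s$. Its context is $x$ if $k\le J$ and $x'$ otherwise.

Define
$$y_t=\frac{f_2(x)-c_t}s,\qquad y'_t=\frac{f_2(x')-c_t}s,\qquad\chi=y_t-y'_t,\qquad\omega=\frac{Ts}5,\qquad q=\Big\lfloor\frac{\sigma^2}{4s^2}\Big\rfloor+1 .$$
Then $\chi$ is a centered normal variable with variance in $[2,4]$, and (16) gives $J\omega\le\eta q$. Given $\mathbf f$, the expected number of rounds with $y_t$ in an interval $I$ is at most $\omega|I|$. The same holds for $y'_t$.

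Let $R^+$ and $R^-$ be the expected sums of the positive and negative parts of the per-round super arm regret. Let $\Gamma=\mathbb ER_g/s$.

**Reward lost.** Call a round *active* if $0\le y_t<J$ and $y'_t<J-1$. The event $\{|f_2(x)|\le2,\ \chi\ge1\}$ has probability at least $0.23-0.05>1/6$. So the expected number of active rounds is at least $J\omega/6$.

Call a round *early* if context $x$ was played fewer than $q$ times before it, and *late* otherwise. Generate the outcomes in advance. Condition on $\mathbf f(x')$, all outcomes at $x'$, the first $q-1$ outcomes at $x$, all $c_t$ and the policy's randomness. This determines every $y'_t$, which rounds are early, and the choices in early rounds. As in (11), each $y_t$ is conditionally normal with variance at least $1$.

Consider an early round with $y'_t<J-1$. A choice $k>J$ has deficit greater than $s$. For a choice $k\le J$ we apply Lemma 5, noting that $k\le y_t<J$ implies regret at least $1/(2J)$. So the expected number of early active rounds is at most
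$$2JR^++2\eta J\omega+15\Gamma/\eta .$$

Let $n_x$ be the total number of plays of context $x$. Since $c_t$ is independent of $\mathbf f$ and the past, the expected number of late active rounds is at most $J\omega\,\mathbb P(n_x\ge q)\le\eta\,\mathbb En_x$. Every play of $x$ falls in one of three cases:

- $y_t<-1$, and the deficit exceeds $s$;
- $y'_t\ge2J-1$, and the regret is at least $1/2$;
- $-1\le y_t<2J-1+\chi$.

Since $\mathbb E|\chi|\le2$, we get $\mathbb En_x\le\Gamma+2R^++4J\omega$. Adding the early and late rounds,
$$J\omega/6\le4JR^++6\eta J\omega+16\Gamma/\eta.\tag{17}$$

**Reward gained by violating.** Suppose the chosen arm $k$ has deficit $zs>0$. Every arm $i\le k-z-|\chi|$ is good. So $2J$ times the gain over the optimum is at most
$$z+1+|\chi|\le2z/\eta+(1+|\chi|)\,\mathbf 1\{z\le\eta(1+|\chi|)\}.$$
Given $\mathbf f$, the expected number of rounds in which some arm has $0<z\le\eta(1+|\chi|)$ is at most $2J\omega\eta(1+|\chi|)$. Since $\mathbb E(1+|\chi|)^2\le9$,
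$$2JR^-\le2\Gamma/\eta+18\eta J\omega.\tag{18}$$

Combining (17) and (18), with $1/6-42\eta=1/12$, gives
$$\mathbb ER_s+\frac5{\eta Js}\,\mathbb ER_g\ge\frac{Ts}{240}.$$

**Choice of parameters.** Take
$$s=\max\big\{480R/T,\ (2c_1/(MT))^{1/3}\big\},\qquad J=\lfloor c_1/(Ts^3)\rfloor .$$
For $C\sqrt T\le R\le cT^{2/3}$ and $T\ge C$, the number $s$ is small, $J\ge1$, and (16) holds. A policy with $\mathbb ER_s\le R\le Ts/480$ therefore has
$$\mathbb ER_g\ge\frac{\eta JTs^2}{2400}\ge\frac{\eta c_1}{4800\,s}=\Omega\big(\min\{T/R,(MT)^{1/3}\}\big).\qquad∎$$
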